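\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{\bf Definition}
\newtheorem{theo}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{coro}{\bf Corollary}
\newtheorem{rem}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}

\title{Uniting Homogeneous Controllers of Integrator Chains by Static State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that any two homogeneous stabilizers of a pure integrator chain of order $r\ge2$, with arbitrary degrees $\kappa\ge-1/r$, can be united. A single static feedback equals the first near the origin and the second near infinity, is globally stabilizing, and adds no discontinuity. The proof rests on a homogeneous substitute for pole shifting. It also shows that the homogeneous stabilizers of a given degree which are continuous off the origin form a contractible space. The uniting result extends to perturbed chains when each perturbed loop has a homogeneous Lyapunov function, and gives controllers with minimum amplitude at the origin or with fixed-time convergence. In contrast, for every $r\ge5$ we exhibit two stabilizers, differing only in degree, for which every switch or blend within a certain shell creates a periodic Filippov solution.
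\end{abstract}

\section{Introduction}

Homogeneous feedback is a standard tool for stabilizing integrator chains, and its degree determines the type of convergence \cite{BB}. A negative degree gives finite-time convergence, while a positive degree brings all states near the origin in bounded time. Many designs are available, among them Higher Order Sliding Mode controllers \cite{Levant01,Levant05,CM17}, Hong's recursive controller \cite{Hong}, implicit Lyapunov controllers \cite{Korobov,PEP} and optimal controllers \cite{Weng}.

Since no single degree is best at all scales, Laghrouche, Harmouche and Chitour \cite{LHC} switch the degree on a level set of a Lyapunov function. In this way they design a fixed-time controller, and a bounded controller whose amplitude at the origin is minimal. Continuous transitions are known within particular families. They are obtained by recursive design in the bi-limit \cite{APA,CM21}, by sharing one ellipsoid between two implicit Lyapunov functions \cite{PEP}, or by varying a small degree with the state \cite{Lopez,CUB}. In these constructions the inner and outer controllers are designed together.

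Joining two \emph{given} controllers is the uniting problem of Prieur and Praly \cite{PP,Prieur}. For general nonlinear systems it may have no continuous static solution, and hysteresis is used instead. Static solutions exist when two control Lyapunov functions satisfy a compatibility condition \cite{AP,GBC}. Such conditions can fail even for linear plants, once the order exceeds two \cite{GBC}. A linear local behavior can also be prescribed for some triangular systems \cite{Benachour}. A related question is the topology of the set of stabilizers. It has been studied for linear gains \cite{Bu}, and for stable vector fields which are not constrained by a plant \cite{JS,Kvalheim}.

In this paper, we ask which pairs of homogeneous controllers can be joined in the manner sought in \cite{LHC}. For the pure chain, the answer is that all pairs can, with no compatibility condition and in either order of the degrees. However, the transition cannot always be made by switching or blending the two controllers.

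Section II states the problem, its motivation and the contribution. Section III constructs the uniting feedback, and Section IV treats two special cases. Section V gives the counterexample to switching, and Section VI concludes.

\section{Problem Formulation, motivation and contribution}

\subsection{Problem Formulation}
Let $r\ge2$, $\R^r_*=\R^r\setminus\{0\}$ and $Jz=(z_2,\dots,z_r,0)^T$. Let $e_1,\dots,e_r$ be the canonical basis and $S$ the Euclidean unit sphere. We consider the perturbed chain
\begin{equation}\label{chain}
\dot z=Jz+e_r\big(\varphi(t)+\gamma(t)u\big),\qquad |\varphi|\le\bar\varphi,\quad 0<\gamma_m\le\gamma\le\gamma_M .
\end{equation}
The \emph{pure chain} $\dot z=Jz+e_ru$ is the case $\bar\varphi=0$, $\gamma_m=\gamma_M=1$.

A \emph{feedback} is a locally bounded measurable function $u:\R^r\to\R$. Its Filippov set \cite{Filippov} is the interval
$\cK[u](z)=\bigcap_{\delta>0}\bigcap_{|N|=0}\overline{\rm co}\;u(B(z,\delta)\setminus N)$.
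The closed loop is the inclusion
\begin{equation}\label{incl}
\dot z\in F_u(z):=Jz+e_r\big([-\bar\varphi,\bar\varphi]+[\gamma_m,\gamma_M]\,\cK[u](z)\big).
\end{equation}
We call $u$ a \emph{stabilizer} if the origin is globally asymptotically stable for all solutions of \eqref{incl}. The expression ``near infinity'' means outside a compact set.

\begin{defn}
A feedback $u$ \emph{unites} $u_0$ and $u_\infty$ if it is a stabilizer, equals $u_0$ near the origin, equals $u_\infty$ near infinity, and is continuous at every point where both $u_0$ and $u_\infty$ are continuous.
\end{defn}

For $\kappa\ge-1/r$ and $\lambda>0$, set
\[
p_i=1+(i-1)\kappa>0,\qquad E_\kappa=\diag(p_i),\qquad \zeta^\kappa_\lambda=\diag(\lambda^{p_i}).
\]
A function $h$ is $\kappa$-homogeneous of \emph{weight} $m$ if $h(\zeta^\kappa_\lambda z)=\lambda^mh(z)$. A feedback is \emph{homogeneous of degree} $\kappa$ if it is $\kappa$-homogeneous of weight $1+r\kappa$. For $\kappa=-1/r$, these are the $r$-sliding homogeneous controllers of \cite{Levant05}. Our objective is to unite two given homogeneous stabilizers.

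\subsection{Motivation behind the uniting problem}
For a single integrator, all homogeneous stabilizers share the Lyapunov function $|z|$, so any switch or blend between them is stable. Two difficulties appear for longer chains.

First, on a level set of the inner Lyapunov function, the inner vector field points inward but the outer one may point outward. Filippov solutions can then move along the switching surface and leave it on the wrong side.

Second, stabilizers do not form a convex set. For instance, $s^3+s^2+s+\frac12$ and $s^3+9s^2+9s+80$ are Hurwitz and their average is not.

For linear gains the remedy is to shift the poles to the left. The system $\dot x=Jx-\sigma x+e_rv$ is feedback equivalent to the chain, and the term $-\sigma x$ helps every quadratic Lyapunov function. In degree $\kappa\ne0$, the corresponding term is $-\rho(x)E_\kappa x$, where $\rho$ is positive and has weight $\kappa$. Such a factor depends on all coordinates and destroys the triangular structure. The main step below shows that this defect can be made arbitrarily small while the shift is made arbitrarily large.

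\subsection{Contribution}
We prove the following results which, to our knowledge, are new.
\begin{itemize}
\item For each $\kappa\ge-1/r$, the homogeneous stabilizers of degree $\kappa$ of the pure chain which are continuous on $\R^r_*$ form a contractible space (Theorem \ref{th:top}).
\item Any two homogeneous stabilizers of the pure chain can be united. The same holds for any two stabilizers of the perturbed chain that have homogeneous Lyapunov functions (Theorem \ref{th:unite} and Corollary \ref{co:pure}).
\item Any $r$-sliding homogeneous stabilizer of \eqref{chain} can be given the minimum amplitude at the origin, by a change in an arbitrarily small ball and without raising its bound (Theorem \ref{th:min}).
\item For $r\ge5$ and suitable gains, switching the degree on a suitable Lyapunov level set creates a periodic Filippov solution. So does every other switch or blend in a shell around that level set (Theorem \ref{th:counter}).
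\end{itemize}

\section{Controller design}
We first unite Lyapunov functions of the pure chain, and then derive feedbacks for the perturbed chain.

\subsection{Useful definitions, lemmas and theorems}
The index $\kappa$ is omitted when it is clear. Let $\Gamma=\Gamma_\kappa$ be the function of weight one equal to $1$ on $S$. It is smooth on $\R^r_*$. We write $L_JV=\nabla V\cdot Jz$ and $\partial_rV=\partial V/\partial z_r$. If $V$ has weight one, then
\begin{equation}\label{euler}
\nabla V\cdot Ez=V,
\end{equation}
and $L_JV$ and $\partial_rV$ have weights $1+\kappa$ and $1-p_r$. We fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

\begin{defn}
A \emph{control Lyapunov function} (CLF) is a continuous, positive definite and proper function $V$, of class $C^1$ on $\R^r_*$, such that $L_JV(z)<0$ whenever $z\ne0$ and $\partial_rV(z)=0$. It has \emph{amplitude} $a>0$ on a set $X$ if $L_JV<a|\partial_rV|$ on $X\setminus\{0\}$. When no set is named, $X=\R^r$.

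The set of $\kappa$-homogeneous CLFs of weight one is denoted by $\cV_\kappa$. A \emph{path} in $\cV_\kappa$ is a family $V_s\in\cV_\kappa$ such that $V_s(z)$ is $C^1$ in $(s,z)\in[0,1]\times\R^r_*$.
\end{defn}

\begin{defn}
A function $V\in\cV_\kappa$ is a \emph{homogeneous Lyapunov function} for a feedback $u$ if, for some $c>0$,
\begin{equation}\label{hlf}
\nabla V(z)\cdot f\le-cV(z)^{1+\kappa}\qquad\text{for all } z\ne0,\ f\in F_u(z).
\end{equation}
\end{defn}

We use the following converse theorem, in which the weight has been normalized by taking a root.

\begin{theo}[\cite{Rosier,NYN,Bernuau}]\label{th:conv}
Let $F$ be upper semicontinuous with nonempty compact convex values, and let $F(\zeta_\lambda z)=\lambda^\kappa\zeta_\lambda F(z)$. Suppose that the origin is globally asymptotically stable for all solutions of $\dot z\in F(z)$. Then there exist $c>0$ and a positive definite function $V$ of weight one, smooth on $\R^r_*$, with $\nabla V(z)\cdot f\le-cV(z)^{1+\kappa}$ for all $z\ne0$ and $f\in F(z)$.
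\end{theo}

It applies to every homogeneous stabilizer of the pure chain, and to every $r$-sliding homogeneous stabilizer of \eqref{chain}.

\begin{lemma}\label{le:basic}
Let $V$ be a CLF.
\begin{enumerate}
\item[(i)] On a compact subset of $\R^r_*$, one has $L_JV<k|\partial_rV|$ and $L_JV<k(\partial_rV)^2$ for all large $k$.
\item[(ii)] If $V\in\cV_\kappa$, then $L_JV<k\Gamma^{1+r\kappa}|\partial_rV|$ on $\R^r_*$ for some $k$.
\item[(iii)] Let $T=\mu\zeta^\kappa_\lambda$ with $\mu>0$. Then $V\circ T$ is a CLF, and composition with $T$ preserves every $\cV_{\kappa'}$. If $V$ has amplitude $a$, then $V\circ T$ has amplitude $a/(\mu\lambda^{1+r\kappa})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each inequality in (i) defines open sets which increase with $k$ and cover $\R^r_*$. Item (ii) follows from (i) on $S$, since both sides have the same weight. Item (iii) follows from $JT=\lambda^\kappa TJ$, from $Te_r=\mu\lambda^{p_r}e_r$, and from the fact that diagonal matrices commute.
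\end{proof}

The next lemma is the homogeneous substitute for pole shifting. A prime on a map denotes its Jacobian matrix.

\begin{lemma}\label{le:shift}
Let $\kappa\ge-1/r$ and $\sigma,\eta>0$. There exist diffeomorphisms $\Phi_s$ of $\R^r_*$ commuting with the dilations $\zeta^\kappa_\lambda$, vector fields $b_s$, and functions $\rho$, $h_s$, $m_s$ of respective weights $\kappa$, $1+r\kappa$, $0$, all smooth in $(s,x)\in[0,1]\times\R^r_*$, such that:
\begin{enumerate}
\item[(i)] $\Phi_0$ is the identity, $h_0=0$ and $m_0=1$;
\item[(ii)] $\rho\ge\sigma$ and $|b_s-e_r|\le\eta$ on $S$;
\item[(iii)] for all $s$, $x$ and $v\in\R$,
\begin{equation}\label{shift}
\Phi_s'(x)\big(Jx-s\rho(x)Ex+b_s(x)v\big)=J\Phi_s(x)+e_r\big(h_s(x)+m_s(x)v\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For a smooth vector field $g$ with Lie derivative $L_g$, consider the usual linearizing map $\Psi=(x_1,L_gx_1,\dots,L_g^{r-1}x_1)^T$ \cite{Isidori}. By construction,
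\begin{equation}\label{lin}
\Psi'g=J\Psi+e_rL_g^rx_1 .
\end{equation}
If $\kappa=0$, take $g=Jx-s\sigma x$ and $\Phi_s=\Psi$. This map is linear and lower triangular with unit diagonal, so it fixes $e_r$. The lemma holds with $\rho=\sigma$, $b_s=e_r$, $m_s=1$ and $h_s=L_g^rx_1$. Assume from now on that $\kappa\ne0$.

\textit{Step 1: a small shift.} Let $g_\epsilon=Jx-\epsilon\Gamma^\kappa Ex$, and let $\Psi_\epsilon$ be the associated map. The operator $L_{g_\epsilon}$ raises weights by $\kappa$. Hence the $i$-th component of $\Psi_\epsilon$ has weight $p_i$, and $\Psi_\epsilon$ commutes with the dilations. Moreover, $\Psi_\epsilon$ is polynomial in $\epsilon$ with coefficients smooth on $\R^r_*$, and $\Psi_0$ is the identity.

Let $\pi(x)=\zeta_{1/\Gamma(x)}x$ be the projection onto $S$. Diffeomorphisms of $S$ form an open set in the $C^1$ topology. So there is $\epsilon_0>0$ such that, for $0\le\epsilon\le\epsilon_0$, the map $\Psi_\epsilon$ does not vanish on $S$ and $\pi\circ\Psi_\epsilon$ is a diffeomorphism of $S$. In the coordinates $(\lambda,\theta)=(\Gamma(x),\pi(x))$, the map $\Psi_\epsilon$ reads
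\[
(\lambda,\theta)\mapsto\big(\lambda\,\Gamma(\Psi_\epsilon(\theta)),\ \pi(\Psi_\epsilon(\theta))\big).
\]
It is therefore a diffeomorphism of $\R^r_*$.

Set $c_\epsilon=(\Psi'_\epsilon)^{-1}e_r$. After reducing $\epsilon_0$, we have $|c_\epsilon-e_r|\le1/2$ on $S$. Since $\Psi_\epsilon'(\zeta_\lambda x)=\zeta_\lambda\Psi_\epsilon'(x)\zeta_\lambda^{-1}$, the component $c_{\epsilon,i}$ has weight $p_i-p_r=-(r-i)\kappa$. Thus, on all of $\R^r_*$,
\begin{equation}\label{tilt}
c_{\epsilon,r}\ge\tfrac12,\qquad |c_{\epsilon,i}/c_{\epsilon,r}|\le(\Gamma^\kappa)^{-(r-i)}\quad\text{for } i<r .
\end{equation}

\textit{Step 2: amplification.} We conjugate by the scalar map $x\mapsto\mu x$, which commutes with $J$, with $E$ and with the dilations. With $\epsilon=s\epsilon_0$, define
\[
\Phi_s(x)=\frac{\Psi_\epsilon(\mu x)}{\mu},\qquad \rho(x)=\epsilon_0\Gamma(\mu x)^\kappa,\qquad h_s(x)=\frac{(L^r_{g_\epsilon}x_1)(\mu x)}{\mu},
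\]
\[
m_s(x)=\frac1{c_{\epsilon,r}(\mu x)},\qquad b_s(x)=m_s(x)\,c_\epsilon(\mu x).
\]
These objects have the required homogeneity and satisfy (i). We have $\Phi'_s(x)=\Psi'_\epsilon(\mu x)$ and $Jx-s\rho(x)Ex=\mu^{-1}g_\epsilon(\mu x)$, so \eqref{lin} gives \eqref{shift}.

Finally, $b_{s,r}=1$, and \eqref{tilt} gives $|b_{s,i}|\le(\epsilon_0/\rho)^{r-i}$ for $i<r$. Let $\mu\to\infty$ if $\kappa>0$, and $\mu\to0$ if $\kappa<0$. Then $\rho\to\infty$ uniformly on $S$, which gives both inequalities in (ii).
\end{proof}

The next lemma is a form of the classical slow variation argument, with $\ln\Gamma$ as scheduling variable.

\begin{lemma}\label{le:slow}
Let $V_s$ be a path in $\cV_\kappa$, and let $k$ satisfy $L_JV_s<k|\partial_rV_s|$ on $[0,1]\times S$. Such a $k$ always exists. Then there is a CLF $U$, equal to $V_0$ near the origin and to $V_1$ near infinity, such that
\begin{equation}\label{slow}
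L_JU<k\,\Gamma^{1+r\kappa}|\partial_rU|\quad\text{on }\R^r_* .
\end{equation}
Given $R>0$, one may also impose either $U=V_1$ for $|z|\ge R$, or $U=V_0$ for $|z|\le R$.
\end{lemma}
\begin{proof}
The constant $k$ exists by the covering argument of Lemma \ref{le:basic}. Set $U(z)=V_{s(z)}(z)$ with $s(z)=\chi(\delta\ln\Gamma(z)+c)$. This function lies between two positive multiples of $\Gamma$. At $z=\zeta_\lambda x$ with $x\in S$,
\[
q:=\lambda^{-1}\zeta_\lambda\nabla U(z)=\nabla V_s(x)+\delta\,\chi'\,\frac{\partial V_s}{\partial s}(x)\,\nabla\Gamma(x),
\]
and \eqref{slow} is equivalent to $q\cdot Jx<k|q_r|$. By compactness of $[0,1]\times S$, this holds for small $\delta>0$, independently of $c$. The constant $c$ then places the transition where required.
\end{proof}

We also need one bridge between two degrees. The idea of sharing an ellipsoid comes from the implicit Lyapunov function method \cite{Korobov,PEP}.

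\begin{lemma}\label{le:bridge}
For $\kappa_0,\kappa_\infty\ge-1/r$, some CLF equals an element of $\cV_{\kappa_0}$ near the origin and an element of $\cV_{\kappa_\infty}$ near infinity.
\end{lemma}
\begin{proof}
We construct a quadratic CLF $Q_i$ for the chain of length $i$, such that $\nabla Q_i\cdot Ez$ is positive definite when $E$ is the leading $i\times i$ block of $E_{\kappa_0}$ or of $E_{\kappa_\infty}$. Take $Q_1=z_1^2$. Given $Q_i$, the linear feedback $v=-k\partial_iQ_i$ makes it strictly decreasing for large $k$. Put $\xi=z_{i+1}-v$ and $Q_{i+1}=Q_i+w\xi^2$. This is a CLF for every $w>0$, because $\partial_{i+1}Q_{i+1}=0$ forces $z_{i+1}=v$. Furthermore,
\[
\nabla Q_{i+1}\cdot Ez=\nabla Q_i\cdot Ez+2wp_{i+1}\xi^2+2w\xi\,n(z_1,\dots,z_i),
\]
where $n$ is linear and independent of $w$. This form is positive definite for small $w$.

Let $Q=Q_r$, and let $f$ be a linear closed-loop field with $\nabla Q\cdot f<0$ on $\R^r_*$. For $j\in\{0,\infty\}$, let $G_j$ be the $\kappa_j$-homogeneous function of weight one equal to $1$ on $\{Q=1\}$. It is smooth on $\R^r_*$, and on that ellipsoid its gradient is a positive multiple of $\nabla Q$. Hence $G_j\in\cV_{\kappa_j}$.

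On a thin collar $1\le Q\le1+\delta$, we have $\nabla G_j\cdot f<0$ and $2G_\infty>G_0$. Set $W=(1-\chi)G_0+2\chi G_\infty$, with $\chi$ evaluated at $(Q-1)/\delta$. On the collar,
\[
\nabla W\cdot f=(1-\chi)\nabla G_0\cdot f+2\chi\nabla G_\infty\cdot f+\frac{\chi'}{\delta}(2G_\infty-G_0)\nabla Q\cdot f<0 .
\]
So $W$ is the required CLF.
\end{proof}

\subsection{Uniting for a pure integrator chain}
Let $\cS_\kappa$ be the set of homogeneous stabilizers of degree $\kappa$ of the pure chain which are continuous on $\R^r_*$. By restriction to $S$, we view it as a subset of the Banach space $C(S)$.

\begin{theo}\label{th:top}
Let $\kappa\ge-1/r$. Any two elements of $\cV_\kappa$ are joined by a path in $\cV_\kappa$. The set $\cS_\kappa$ is nonempty, open and contractible.
\end{theo}
\begin{proof}
Both parts use the following observation. Let $V$ be positive definite, of weight one and $C^1$ on $\R^r_*$. Let $\omega\in C(S)$, extended with weight $1+r\kappa$. With the objects of Lemma \ref{le:shift}, define a feedback $T_s\omega$ of degree $\kappa$ by
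$(T_s\omega)\circ\Phi_s=h_s+m_s\omega$. Suppose that
\begin{equation}\label{test}
L_JV-s\rho V+\omega\,\nabla V\cdot b_s<0\quad\text{on }S.
\end{equation}
By \eqref{euler} and \eqref{shift}, the function $V\circ\Phi_s^{-1}$ then has negative derivative along $Jz+e_rT_s\omega$ on $\Phi_s(S)$. This set meets every dilation orbit in $\R^r_*$, so the derivative is negative on $\R^r_*$. Consequently $V\circ\Phi_s^{-1}\in\cV_\kappa$ and $T_s\omega\in\cS_\kappa$.

\textit{Step 1: paths.} Let $V_0,V_1\in\cV_\kappa$. By Lemma \ref{le:basic}(i), the functions $\omega_j=-k\partial_rV_j$ satisfy $L_JV_j+\omega_j\partial_rV_j<0$ on $S$ for large $k$. Apply Lemma \ref{le:shift} with $\sigma>\max_{j}\max_S(L_JV_j/V_j)$ and with $\eta$ small. Then \eqref{test} holds for $(V_j,\omega_j)$ and all $s$. Hence $V_j\circ\Phi_s^{-1}$ is a path from $V_j$ to $V_j\circ\Phi_1^{-1}$.

By the choice of $\sigma$, \eqref{test} also holds with $s=1$ and $\omega=0$ for every convex combination of $V_0$ and $V_1$. Thus the segment from $V_0\circ\Phi_1^{-1}$ to $V_1\circ\Phi_1^{-1}$ lies in $\cV_\kappa$. We concatenate the three paths, each reparametrized by $\chi$.

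\textit{Step 2: contractibility.} By Theorem \ref{th:conv}, $\omega\in\cS_\kappa$ if and only if $L_JV+\omega\partial_rV<0$ on $S$ for some $V\in\cV_\kappa$. So $\cS_\kappa$ is open, and it is nonempty by Lemmas \ref{le:basic} and \ref{le:bridge}.

Let $\mathcal C\subset\cS_\kappa$ be compact. There are $\delta>0$ and finitely many $V_j\in\cV_\kappa$ such that each $\omega\in\mathcal C$ satisfies $L_JV_j+\omega\partial_rV_j\le-\delta$ on $S$ for some $j$. Choose $\eta\le1$ so small that \eqref{test} holds for all these pairs $(V_j,\omega)$ and all $s$. Choose
\[
\sigma>\max_{\omega\in\mathcal C}\max_S\big(|L_J\Gamma|+2|\omega||\nabla\Gamma|\big).
\]
Then \eqref{test} also holds with $s=1$ for $(\Gamma,\theta\omega)$, where $\theta\in[0,1]$.

The map $(s,\omega)\mapsto T_s\omega$ is continuous and $T_0\omega=\omega$. The homotopy $T_s\omega$, followed by $T_1(\theta\omega)$ with $\theta$ going from $1$ to $0$, contracts $\mathcal C$ within $\cS_\kappa$ to the point $T_1(0)$. So $\cS_\kappa$ is path connected and all its homotopy groups vanish. An open subset of a Banach space with this property is contractible \cite{Palais}.
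\end{proof}

\begin{rem}
Jongeneel and Schwan \cite{JS} use the addition of $-\lambda x$ to deform a stable vector field which has a convex Lyapunov function. Here the deformation must also be realized through the single input and must keep the degree. This is what Lemma \ref{le:shift} provides.
\end{rem}

\begin{theo}\label{th:clf}
Let $\kappa_0,\kappa_\infty\ge-1/r$, $V_0\in\cV_{\kappa_0}$ and $V_\infty\in\cV_{\kappa_\infty}$. There is a CLF $V$ equal to $V_0$ near the origin and to $V_\infty$ near infinity. Given $R>0$, one may impose either of the conditions
\[
\text{(a) } V=V_\infty\text{ for }|z|\ge R,\qquad\qquad\text{(b) } V=V_0\text{ for }|z|\le R .
\]
If $\kappa_\infty=-1/r<\kappa_0$ and $V_\infty$ has amplitude $a$, then $V$ can be chosen to satisfy (a) and to have amplitude $a$.
\end{theo}
\begin{proof}
Theorem \ref{th:top} and Lemma \ref{le:slow} allow us to replace the ends of a CLF. If it equals an element of $\cV_\kappa$ near the origin, we can change it in an arbitrarily small ball so that it equals any other element of $\cV_\kappa$ near the origin. The same holds near infinity, with a change outside an arbitrarily large ball. Replacing both ends in Lemma \ref{le:bridge} gives a CLF $W$ with ends $V_0$ and $V_\infty$.

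For (a), consider $\lambda^{-1}W\circ\zeta^{\kappa_\infty}_\lambda$ with $\lambda$ large. It equals $V_\infty$ for $|z|\ge R$. By Lemma \ref{le:basic}(iii), it is a CLF whose inner end belongs to $\cV_{\kappa_0}$. We replace that end by $V_0$. For (b), take $\lambda^{-1}W\circ\zeta^{\kappa_0}_\lambda$ with $\lambda$ small and replace the outer end.

For the last claim, Lemma \ref{le:basic} shows that $W$ has amplitude $\mu a$ for some $\mu\ge1$. Hence $W(\mu z)$ has amplitude $a$, and its outer end is $V_\infty(\mu z)$. The functions $V_\infty(\nu z)$, with $\nu$ going from $\mu$ to $1$, form a path of amplitude $a$. Since $1+r\kappa_\infty=0$, Lemma \ref{le:slow} with $k=a$ restores the end $V_\infty$ and keeps the amplitude $a$.

We now repeat the proof of (a). The dilation $\zeta_\lambda^{\kappa_\infty}$ does not change the amplitude. In the last replacement, the constant $k$ of \eqref{slow} does not depend on the ball. Since $1+r\kappa_0>0$, we can choose a ball on which $k\Gamma_{\kappa_0}^{1+r\kappa_0}\le a$.
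\end{proof}

\subsection{Uniting for a perturbed integrator chain}

\begin{theo}\label{th:unite}
Let $u_0$ and $u_\infty$ be feedbacks for System \eqref{chain} with homogeneous Lyapunov functions $V_0\in\cV_{\kappa_0}$ and $V_\infty\in\cV_{\kappa_\infty}$, where $\kappa_0,\kappa_\infty\ge-1/r$. Then some feedback $u$ unites $u_0$ and $u_\infty$. Given $R>0$, one may impose either $u=u_\infty$ for $|z|\ge R$, or $u=u_0$ for $|z|\le R$.
\end{theo}
\begin{proof}
Take $V$ from Theorem \ref{th:clf}, with radius $R/2$ in case (a) and $2R$ in case (b). Choose a continuous partition of unity $\chi_0+\chi_1+\chi_\infty=1$ as follows. For $j\in\{0,\infty\}$, the function $\chi_j$ is supported in the interior of $\{V=V_j\}$, and it equals one where $u=u_j$ is required. Then $\chi_1$ is supported in a compact set $X\subset\R^r_*$.

Let $a$ be an amplitude of $V$ on $X$, so that $L_JV\le a|\partial_rV|-\delta$ on $X$ for some $\delta>0$. With $\sat$ the projection onto $[-1,1]$ and $k>2(a+\bar\varphi)/\delta$, set
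\begin{equation}\label{law}
u_1=-\frac{a+\bar\varphi}{\gamma_m}\sat(k\,\partial_rV),\qquad u=\chi_0u_0+\chi_1u_1+\chi_\infty u_\infty .
\end{equation}
Consider the derivative of $V$ on $X$ under $u_1$. Where $k|\partial_rV|\ge1$, it is at most $L_JV-a|\partial_rV|\le-\delta$. Elsewhere it is at most $L_JV+\bar\varphi|\partial_rV|\le-\delta/2$.

We have $\cK[u]\subset\sum_j\chi_j\cK[u_j]$, and for fixed $(\varphi,\gamma)$ the derivative of $V$ is affine in the control. Therefore $\max\{\nabla V(z)\cdot f:f\in F_u(z)\}<0$ for all $z\ne0$. This maximum is upper semicontinuous, so it is bounded away from zero on compact subsets of $\R^r_*$. Since $V$ is positive definite and proper, $u$ is a stabilizer. The continuity requirement is clear from \eqref{law}.
\end{proof}

Together with Theorem \ref{th:conv}, this answers the question of Section II.

\begin{coro}\label{co:pure}
Any two homogeneous stabilizers of the pure chain, of degrees $\kappa_0,\kappa_\infty\ge-1/r$, can be united. If both are continuous, the uniting feedback is continuous.
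\end{coro}

\begin{rem}\label{re:geo}
Theorem \ref{th:unite} also covers the robust controllers of \cite{LHC}. Let $\omega\in\cS_\kappa$ have a homogeneous Lyapunov function $V$ for the pure chain, satisfying the geometric condition of that paper,
\begin{equation}\label{geo}
\omega\,\partial_rV\le0\quad\text{and}\quad(\omega=0\Rightarrow\partial_rV=0)\qquad\text{on }\R^r_* .
\end{equation}
Define
\begin{equation}\label{rob}
\omega^\sharp=(\omega+\bar\varphi\sign\omega)/\gamma_m .
\end{equation}
Where $\partial_rV\ne0$, the feedback $\omega^\sharp$ is continuous and $(\varphi+\gamma\omega^\sharp)\partial_rV\le\omega\,\partial_rV$. So $V$ satisfies \eqref{hlf} for $\omega^\sharp$ and the perturbed chain, as in \cite[Theorem 4]{LHC}.
\end{rem}

\section{Discussion of Special Cases}
We return to the two designs of \cite{LHC}. The inner and outer controllers may now come from unrelated methods, and no switching surface is added.

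\subsection{Bounded controller with minimum amplitude at $z=0$}
Every stabilizer of \eqref{chain} satisfies $\limsup_{z\to0}|u(z)|\ge\bar\varphi/\gamma_m$ \cite{Levant05}. The next result shows that any $r$-sliding homogeneous stabilizer can be brought down to this value.

\begin{theo}\label{th:min}
Let $u_\infty$ be an $r$-sliding homogeneous stabilizer of \eqref{chain} with $|u_\infty|\le M$. Let $-1/r<\kappa_0<0$, and let $\omega_0\in\cS_{\kappa_0}$ be as in Remark \ref{re:geo}. For every $R>0$, some feedback $u$ unites $\omega_0^\sharp$ and $u_\infty$, stabilizes \eqref{chain} in finite time, and satisfies
\[
|u|\le M,\qquad u=u_\infty\text{ for }|z|\ge R,\qquad \limsup_{z\to0}|u(z)|=\bar\varphi/\gamma_m .
\]
\end{theo}
\begin{proof}
Take $V_\infty$ from Theorem \ref{th:conv}, and put $a=\gamma_mM-\bar\varphi$. Choosing $\gamma=\gamma_m$ and $\varphi=\bar\varphi\sign\partial_rV_\infty$ in \eqref{hlf} gives $L_JV_\infty<a|\partial_rV_\infty|$ on $\R^r_*$. The left side vanishes at $e_1$, so $a>0$.

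We can thus run the proof of Theorem \ref{th:unite} with a CLF of amplitude $a$ from Theorem \ref{th:clf}. Then $|u_1|\le M$. Since $\omega_0$ has positive weight, it tends to zero at the origin. We take $\chi_0$ supported where $|\omega_0|\le a$, so that $|\omega_0^\sharp|\le M$ there. Now \eqref{law} gives $|u|\le M$, and \eqref{rob} gives the limit. Convergence is in finite time because $\dot V\le-cV^{1+\kappa_0}$ near the origin.
\end{proof}

\subsection{Fixed-time controller}

\begin{theo}\label{th:fixed}
Under the assumptions of Theorem \ref{th:unite}, let $\kappa_0<0<\kappa_\infty$. Then the feedback \eqref{law} stabilizes \eqref{chain} in fixed time. It can be chosen equal to $u_0$ on any prescribed ball.
\end{theo}
\begin{proof}
Inequality \eqref{hlf} holds with $\kappa_0$ near the origin and with $\kappa_\infty$ near infinity. On the compact shell in between, $\dot V$ is bounded above by a negative constant. Hence $\dot V\le-c(V^{1+\kappa_0}+V^{1+\kappa_\infty})$ on $\R^r_*$ for some $c>0$. Integrating separately over $V\ge1$ and $V\le1$ bounds the settling time by $(1/\kappa_\infty+1/|\kappa_0|)/c$.
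\end{proof}

\section{A Counterexample to Switching}
The feedback \eqref{law} need not lie between $u_0$ and $u_\infty$. We now show that this freedom matters. With $\lfloor x\rceil^\beta=|x|^\beta\sign x$, Hong's controller \cite{Hong,LHC} is $\omega^H_\kappa=v_r$, where $v_0=0$ and
\[
v_i=-l_i\Big\lfloor\lfloor z_i\rceil^{\beta_{i-1}}-\lfloor v_{i-1}\rceil^{\beta_{i-1}}\Big\rceil^{\frac{p_i+\kappa}{p_i\beta_{i-1}}},\qquad \beta_0=p_2,\quad(\beta_i+1)p_{i+1}=\beta_0+1 .
\]
It is homogeneous of degree $\kappa$, and jointly continuous in $(\kappa,z)$ for small $|\kappa|$. At $\kappa=0$ it equals $-\sum_i(l_i\cdots l_r)z_i$. Thus every linear stabilizer is $\omega_0^H$ for suitable positive gains.

\begin{theo}\label{th:counter}
Let $r\ge5$. There exist gains $l_1,\dots,l_r>0$ and $R_0>1$ with the following property. Fix $R\ge R_0$, let $\kappa>0$ be sufficiently small (depending on $R$), and put $\ell=2^{1/\kappa}$.
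\begin{enumerate}
\item[(i)] The feedbacks $\omega^H_{\pm\kappa}$ stabilize the pure chain and have homogeneous Lyapunov functions $V_\pm$ satisfying \eqref{geo}. The level set $\{V_-=\ell\}$ lies in the shell $\ell/R<|z|<\ell R$.
\item[(ii)] Let $\alpha:\R^r\to[0,1]$ be measurable, with $\alpha=0$ for $|z|\le\ell/R$ and $\alpha=1$ for $|z|\ge\ell R$. Under $U=(1-\alpha)\omega^H_{-\kappa}+\alpha\,\omega^H_\kappa$, the pure chain has a nonconstant periodic Filippov solution. This solution also satisfies \eqref{incl} for $u=U^\sharp$.
\end{enumerate}
\end{theo}

We first choose the gains and treat the linear limit. For $\epsilon,\sigma>0$, let
\[
P^\circ(s)=(s^2+\epsilon s+1)^2(s+\epsilon)^{r-5},\qquad P(s)=(s+\sigma)P^\circ(s),
\]
and let $P_0(s)=2^{-r}P(2s)$ and $P_1(s)=2^rP(s/2)$. Denote by $K$, $K_0$, $K_1$ the linear stabilizers with characteristic polynomials $P$, $P_0$, $P_1$. The ratio $H(\nu)=P_1(i\nu)/P_0(i\nu)$ is
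\[
H(\nu)=\frac{i\nu+2\sigma}{i\nu+\sigma/2}\,H^\circ(\nu),\qquad
H^\circ(\nu)=\Big(\frac{4-\nu^2+2i\epsilon\nu}{\frac14-\nu^2+\frac i2\epsilon\nu}\Big)^2\Big(\frac{i\nu+2\epsilon}{i\nu+\epsilon/2}\Big)^{r-5}.
\]
Put $I=[\frac32,\frac52]$ and $\Lambda=\{0,\pm\frac32\}\cup\{|\nu|\ge\frac52\}$. As $\epsilon\to0$, the function $H^\circ$ converges uniformly on $\Lambda$ to a real function with positive infimum. The increase of its argument along $I$ tends to $2\pi$. For $\nu\ge0$, the first factor of $H$ has modulus at least one and argument in $(-\pi/4,0]$. We can therefore fix $\epsilon$ so that, for every $\sigma>0$,
\begin{equation}\label{freq}
\inf_\Lambda\re H>0,\qquad\text{and $\arg H$ increases by more than $\pi$ along $I$.}
\end{equation}

The following lemma uses degree theory in the way that Bergen and Franks \cite{BF} used it to justify harmonic balance.

\begin{lemma}\label{le:per}
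Fix $\sigma>0$ and $R>1$. There exist $\delta,R'>0$ with the following property. Let $\alpha:\R^r\to[0,1]$ be measurable, with $\alpha=0$ for $|x|\le1/R$ and $\alpha=1$ for $|x|\ge R$. Let $w$ be a feedback such that
\[
d(x):=w(x)-(1-\alpha(x))K_0x-\alpha(x)K_1x
\]
satisfies $|d(x)|\le\delta$ for $|x|\le R'$. Then $\dot x=Jx+e_rw(x)$ has a nonconstant periodic Filippov solution.
\end{lemma}
\begin{proof}
In Steps 1--3, we assume that $\alpha$ and $d$ are continuous and that $|d|\le\delta\le1$ on $\R^r$. We look for $x_1(t)=Y(\nu t)$ with $\nu\in I$ and $Y(\theta)=A\cos\theta+Z(\theta)$. Here $Z$ belongs to the space $\mathcal X$ of real $2\pi$-periodic $C^{r-1}$ functions with no first harmonic. The amplitude $A$ ranges over an interval $[A_0,A_1]\subset(0,\infty)$ chosen in Step 2.

Write $D=\nu\,d/d\theta$ and $x=(Y,DY,\dots,D^{r-1}Y)$, and let $\bar\alpha=(A-A_0)/(A_1-A_0)$. For $\tau\in[0,1]$, consider
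\begin{equation}\label{homot}
(1-\alpha_\tau)P_0(D)Y+\alpha_\tau P_1(D)Y=\tau d(x),\qquad\alpha_\tau=\tau\alpha(x)+(1-\tau)\bar\alpha .
\end{equation}
For $\tau=1$, this is the closed loop.

\textit{Step 1: a priori bounds.} The constants in this step depend only on $P$. Since $\tau d$ lies between $Y_0=P_0(D)Y$ and $Y_1=P_1(D)Y$, we have $(Y_0-\tau d)(Y_1-\tau d)\le0$. Hence $Y_0Y_1\le\delta|Y_0+Y_1|$. Let $\hat Y_n$ be the Fourier coefficients of $Y$, and let $\|Y\|^2=\sum(1+n^2)^r|\hat Y_n|^2$. Parseval's identity gives
\[
\sum_{n\in\mathbb Z}|P_0(in\nu)|^2\,\re H(n\nu)\,|\hat Y_n|^2\le C\delta\|Y\| .
\]
For $n\ne\pm1$ we have $n\nu\in\Lambda$. So \eqref{freq} yields $\|Y\|^2\le C(A^2+\delta\|Y\|)$. If $\nu\in\partial I$, then $\pm\nu\in\Lambda$ as well, and the term $A^2$ is not needed. By the Sobolev inequality, there is $C_1\ge1$ such that
\begin{equation}\label{apriori}
\max|x|\le C_1(A+\delta),\qquad\text{and}\qquad A\le C_1\delta\ \text{ if }\nu\in\partial I .
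\end{equation}
Moreover, $|\dot x|\le C_2(1+|x|)$, the period is less than $5$, and $\max|x|\ge A/2$. Gronwall's inequality gives
\begin{equation}\label{lower}
1+\min|x|\ge e^{-5C_2}A/2 .
\end{equation}

\textit{Step 2: no solution on the boundary.} Take $A_0=1/(2C_1R)$ and $A_1=2(R+1)e^{5C_2}$. Choose $\delta$ with $C_1\delta<A_0$ and $2\delta<A_0|P_j(i\nu)|$ for $j=0,1$ and $\nu\in I$. Then \eqref{apriori} excludes $\nu\in\partial I$.

If $A=A_0$, then $\max|x|\le1/R$, so $\alpha_\tau=0$. If $A=A_1$, then $\min|x|\ge R$ by \eqref{lower}, so $\alpha_\tau=1$. In either case $P_j(D)Y=\tau d$ for some $j$. The first harmonic of this equation gives $A|P_j(i\nu)|\le2\delta$, a contradiction. Finally, \eqref{apriori} keeps $Z$ in a fixed open ball $\mathcal B\subset\mathcal X$ centered at zero.

\textit{Step 3: the degree.} Put $\bar P=(1-\bar\alpha)P_0+\bar\alpha P_1$. Equation \eqref{homot} reads
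\[
\bar P(D)Y=\tau N,\qquad N=d(x)-(\alpha(x)-\bar\alpha)(P_1-P_0)(D)Y .
\]
Since $P_1-P_0$ has degree less than $r$, the map $(A,\nu,Z)\mapsto N\in C^0$ is continuous, and it is bounded on bounded sets. By \eqref{freq}, $\bar P(in\nu)\ne0$ for $n\ne\pm1$. Hence $\bar P(D):C^r\to C^0$ is invertible on periodic functions with no first harmonic. Its inverse depends continuously on $(A,\nu)$ and is compact as a map into $\mathcal X$.

Let $\Pi$ be the projection which removes the first harmonic. The solutions of \eqref{homot} are the zeros of
\[
(A,\nu,Z)\mapsto\big(A\bar P(i\nu)-2\tau\hat N_1,\ Z-\tau\bar P(D)^{-1}\Pi N\big)\in\mathbb C\times\mathcal X .
\]
With $\mathbb C=\R^2$, this map is a compact perturbation of the identity. By Step 2, its Leray--Schauder degree on the interior of $[A_0,A_1]\times I\times\mathcal B$ does not depend on $\tau$.

At $\tau=0$, the degree is the winding number of $A\bar P(i\nu)$ along the boundary of the rectangle $[A_0,A_1]\times I$. The factor $AP_0(i\nu)$ has no zero in the rectangle, so this is also the winding number of $1-\bar\alpha+\bar\alpha H(\nu)$. On three sides this function has positive real part, so its argument changes by less than $\pi$ in total. On the side $A=A_1$ it equals $H$, whose argument changes by more than $\pi$. The degree is therefore nonzero. This gives a periodic solution with $A\ge A_0$ and $\max|x|\le C_1(A_1+1)$.

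\textit{Step 4: measurable data.} Apply Steps 1--3 with $2R$ in place of $R$. Let $\delta_1$ be the resulting tolerance and $R_1$ the resulting bound on $|x|$. Set $\delta=\delta_1/2$ and $R'=R_1+1$.

Mollify $w$ and $\alpha$ with a nonnegative kernel of radius $1/n$. For large $n$, the function $\alpha_n$ satisfies the assumptions with $2R$, and the corresponding remainder satisfies $|d_n|\le\delta+C/n\le\delta_1$ for $|x|\le R_1$. Truncating $d_n$ to $[-\delta_1,\delta_1]$ changes nothing in this ball. We obtain periodic solutions of $\dot x=Jx+e_rw_n(x)$ which stay in the ball, with $\nu_n\in I$ and first harmonic of amplitude at least $A_0$.

By Ascoli's theorem, a subsequence converges locally uniformly to a nonconstant periodic function. Since $w_n(x)\in\overline{\rm co}\,\cK[w](B(x,1/n))$, the limit is a Filippov solution, by the closure theorem for approximate solutions \cite[\S7]{Filippov}.
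\end{proof}

\begin{proof}[Proof of Theorem \ref{th:counter}]
Write $P=s^r+k\tilde P$, where $\tilde P$ is monic of degree $r-1$. As $\sigma\to\infty$, we have $k\to\infty$ and $\tilde P\to P^\circ$. Put $\bar z=(z_1,\dots,z_{r-1})$. Then $Kz=-k\xi$ with $\xi=z_r-v(\bar z)$, where $v$ is the linear feedback of the chain of length $r-1$ with characteristic polynomial $\tilde P$.

Let $Q^\circ(\bar z)$ be a quadratic Lyapunov function for the companion matrix of $P^\circ$, and set $Q=Q^\circ+\xi^2$. Under $K$, with constants independent of large $\sigma$,
\[
\dot Q\le-c|\bar z|^2+C|\bar z||\xi|+(C-2k)\xi^2 .
\]
Fix $\sigma$ so that this is negative definite, and choose the gains $l_i$ so that $\omega^H_0=K$.

For $0<\eta<1$, the function $\tilde Q=Q^\circ+\big(\max(|\xi|-\eta\sqrt Q,0)\big)^2$ is positive definite and $C^1$ on $\R^r_*$. It satisfies $\tilde Q(\mu z)=\mu^2\tilde Q(z)$. The derivative $\partial_r\tilde Q$ vanishes where $|\xi|\le\eta\sqrt Q$, and has the sign of $\xi$ elsewhere. As $\eta\to0$, $\nabla\tilde Q\to\nabla Q$ uniformly on $S$. Fix $\eta$ so that $\tilde Q$ is a strict Lyapunov function for $K$.

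On the compact set $\Sigma=\{\tilde Q=1\}$, continuity gives, for small $\kappa$,
\[
\nabla\tilde Q\cdot E_{\pm\kappa}z>0,\qquad\nabla\tilde Q\cdot(Jz+e_r\omega^H_{\pm\kappa})<0,\qquad \xi\,\omega^H_{\pm\kappa}<0\ \text{ if }|\xi|\ge\eta\sqrt Q .
\]
Let $V_\pm$ be the $(\pm\kappa)$-homogeneous function of weight one equal to $1$ on $\Sigma$. On $\Sigma$ its gradient is a positive multiple of $\nabla\tilde Q$. So it is a homogeneous Lyapunov function for $\omega^H_{\pm\kappa}$, and it satisfies \eqref{geo}.

With $\Delta=\diag(2^{i-1})$, we have $\zeta_\ell^{\pm\kappa}=\ell\Delta^{\pm1}$. Hence $\{V_-=\ell\}=\ell\Delta^{-1}\Sigma$. The set $\Delta^{-1}\Sigma$ does not depend on $\kappa$, which proves (i) for a suitable $R_0$.

For (ii), put $z=\ell x$. By homogeneity, the two feedbacks become
\[
\ell^{-1}\omega^H_{\pm\kappa}(\ell x)=2^{\pm r}\omega^H_{\pm\kappa}(\Delta^{\mp1}x).
\]
As $\kappa\to0$, they converge uniformly on compact sets to $2^{r}K\Delta^{-1}x=K_1x$ and $2^{-r}K\Delta x=K_0x$, respectively. So Lemma \ref{le:per} applies for small $\kappa$, uniformly in $\alpha$. Finally, $|\gamma_mU^\sharp-U|\le\bar\varphi$ gives $\cK[U]\subset[-\bar\varphi,\bar\varphi]+\gamma_m\cK[U^\sharp]$, which proves the last claim.
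\end{proof}

\begin{rem}
If $\alpha$ is the indicator of $\{V_->\ell\}$, then $U^\sharp$ has the form of the fixed-time switching law of \cite{LHC}. Thus stability of both loops and Condition \eqref{geo} do not suffice for such a law when all Filippov solutions are counted. Our gains and Lyapunov functions are not those of Hong's recursive tuning, so the theorem does not decide the statements of \cite{LHC} for that tuning.
\end{rem}

\begin{rem}
In Lemma \ref{le:per} with $d=0$, the radius $R$ is arbitrary. Hence no feedback with values between $K_0x$ and $K_1x$ unites $K_0$ and $K_1$, wherever the transition is placed. They can nevertheless be united, by Corollary \ref{co:pure}.
\end{rem}

\section{Conclusions}
Any two homogeneous stabilizers of a pure integrator chain, with degrees at least $-1/r$, are the two ends of one static stabilizer with no new discontinuity. The same is true for a perturbed chain when both loops have homogeneous Lyapunov functions. The reason is that the chain admits arbitrarily large homogeneous shifts, up to an arbitrarily small tilt of the input direction. Switching or blending alone can fail for $r\ge5$. The constants in the construction come from compactness arguments, and we give no bound on the width of the transition shell.

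\end{document}
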